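# A Short Proof of Ultimate Boundedness for Neural-Network Attack Detection in Discrete Nonlinear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Aryankia and Selmic based a neural network (NN) attack detector on the uniform ultimate boundedness of its weight error, formation error and residual in the absence of attacks. This paper gives a short proof of that property. We keep their assumptions of bounded disturbance, leader, ideal weights and approximation error, and we weaken their gain conditions. The closed loop is a cascade of three contractions, so no composite Lyapunov function is needed. The numerical bounds printed with the original theorems are false in general, as two examples show. We replace them by explicit bounds, which the second example attains asymptotically. We also prove the printed weight bound when the leakage is at most $1/2$ and the learning rate is at most $2$.

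## I. Introduction

Agents that move in formation exchange data over channels which an attacker may corrupt. A residual-based detector compares each agent's state with an estimate and raises an alarm when the difference exceeds a threshold. The residual must stay below that threshold in normal operation, so the detector rests on a boundedness theorem.

In [1], Mousavi, Aryankia and Selmic design such a detector for discrete nonlinear agents with unknown dynamics. Their Theorem 1 states that the NN weight error and the formation error are uniformly ultimately bounded (UUB), and their Theorem 2 states the same for the residual. Both arguments follow the Lyapunov method of [2]: the squared weight error is added to a squared state error, the first difference is expanded, and squares are completed several times. In [3], NN-based detection is developed for networked control systems. We know of no other proof of the theorems of [1]. We have not examined the authors' later article [4], and our comments concern only the arXiv text [1].

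Our tools are older. In [5], leakage is used to make adaptive control robust. In [6]–[8], drift and stability of the least-mean-squares (LMS) filter and its leaky variant are studied. It is a classical fact in this literature that the leaky LMS recursion contracts whenever the regressor is small enough relative to the step size. Passing bounds along a cascade is a standard input-to-state stability argument [9]. Neither idea is ours. Our observation is that they suffice here, because the tuning law of [1] is exactly leaky LMS. The weights can therefore be bounded before anything is known about the states.

One part of the statements in [1] cannot be kept. The "practical bounds" attached to them are false in general, so we prove the theorems with corrected constants. The contributions are:

1. A short proof of every UUB assertion in [1, Theorems 1 and 2], under the same four assumptions and weaker gain conditions, with explicit bounds and exponentially decaying transients.
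2. Counterexamples to the three printed bounds, one of which also attains our bounds asymptotically.
3. A proof of the printed weight bound for leakage $\gamma\le 1/2$ and learning rate $\alpha\le2$.

Section II sets up the model, and Section III contains the entire boundedness proof. Section IV gives the consequence for detection. Section V and the Appendix examine the printed constants and are not needed for the proof.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

There are $N$ followers, each with a state in $\mathbb R^n$, and one leader. Let $L$ be the weighted Laplacian of the followers' graph, which may be directed, and let $B=\operatorname{diag}(b_i)$ contain the gains of the links to the leader.

We write $x^+$ for $x(t+1)$ and start time at $0$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the largest singular value is $\bar\sigma(\cdot)$. Put
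$$\bar L=(L+B)\otimes I_n,\qquad \ell=\bar\sigma(\bar L).$$
Dropping the agent index stacks vectors and arranges matrices block-diagonally.

### B. System Model Without Attack

The followers and the leader obey
$$x_i^+=f_i(x_i)+u_i+w_i,\qquad x_l^+=f_l(x_l), \tag{1}$$
where $u_i$ is the control and $w_i$ is a disturbance.

**Assumption 1.** $\|w\|\le w_M$ at all times.

**Assumption 2.** $\|f_l(x_l)\|\le F_M$ at all times.

Let $d$, with $\|d\|\le d_M$, be the constant vector of desired offsets from the leader, and let $\underline1\in\mathbb R^N$ be the all-ones vector. The reference, the tracking error and the formation error are
$$r=\underline1\otimes x_l+d,\qquad z=x-r,\qquad e=-\bar Lz. \tag{2}$$

### C. Radial Basis Function Neural Network

Write $f_i(x_i)=W_i^\top\varphi_i(x_i)+\epsilon_i$. Here $W_i$ is a constant ideal weight matrix, and $\varphi_i$ is a vector of Gaussians of the form $\exp(-\|x_i-m\|^2/p)$.

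**Assumption 3.** $\|W\|_F\le W_M$.

**Assumption 4.** $\|\epsilon\|\le\epsilon_M$ at all times.

As in the proofs of [1], Assumption 4 is used along the whole trajectory. Put $\mu=\epsilon+w$ and $\mu_M=\epsilon_M+w_M$.

Let $\varphi_M$ be the supremum of $\|\varphi\|$ over a set that contains the trajectories considered, for instance $\mathbb R^{nN}$. It is finite because each Gaussian is at most $1$. Conditions involving $\varphi(x)$ are understood on this set.

## III. Main Result

Let $\hat W_i$ be the estimated weights. Put $\tilde W_i=W_i-\hat W_i$ and
$$h_i=\tilde W_i^\top\varphi_i+\mu_i. \tag{3}$$
The observer, controller and tuning law of [1] are
$$\hat x^+=\hat W^\top\varphi+u-G(x-\hat x)-e, \tag{4}$$
$$u=-\hat W^\top\varphi+c(x+Ke), \tag{5}$$
$$\hat W_i^+=(1-\gamma)\hat W_i+\alpha\varphi_ih_i^\top, \tag{6}$$
with nonnegative diagonal gains $G,K$ and scalars $c>0$, $\alpha>0$, $0<\gamma<1$. The residual is $\tilde x=x-\hat x$. The local formulas [1, (7), (21)] differ by signs in their leader terms from the stacked formulas [1, (8), (27)]. We follow the stacked ones, on which the proofs in [1] are based.

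Set
$$P=I-K\bar L,\quad q=c\,\bar\sigma(P),\quad g=\bar\sigma(G),\quad \chi=\alpha\varphi_M^2 .$$
With $\eta=1+(1-\alpha\|\varphi\|^2)^{-1}$, the gain conditions of [1, Theorem 1] read
$$0<\bar\sigma(K)<1/\ell,\qquad \eta q^2<1,\qquad \alpha\|\varphi\|^2<1. \tag{7}$$

**Definition 1.** For a signal $v\ge0$ and a constant $R\ge0$, write $v\lesssim R$ if
$$v(t)\le R+C\kappa^t\quad\text{for all }t\ge0 .$$
Here $\kappa\in(0,1)$ depends only on the fixed parameters, and $C$ depends only on those parameters and a bound on the initial state.

Such a signal is UUB. It stays below any number greater than $R$ after a time that is uniform over disturbances and over bounded sets of initial states.

**Lemma 1.** Let $v^+\le\lambda v+y$, where $0\le\lambda<1$ and $v(0)$ is bounded in terms of the initial state. If $y\lesssim R$, then $v\lesssim R/(1-\lambda)$.

*Proof.* Iteration gives
$$v(t)\le \frac R{1-\lambda}+\lambda^tv(0)+Ct\max\{\lambda,\kappa\}^{t-1},$$
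and the last two terms decay exponentially. ∎

**Theorem 1.** Consider the attack-free system (1) under Assumptions 1–4, with the controller (5) and the tuning law (6). Suppose that (7) holds or, more generally, that
$$\rho:=\max\{1-\gamma,\ \chi+\gamma-1\}<1,\qquad q<1. \tag{8}$$
Then the weight, tracking and formation errors are UUB. More precisely,
$$\|\tilde W\|_F\lesssim R_W,\quad \|h\|\lesssim R_h,\quad \|z\|\lesssim R_z,\quad \|e\|\lesssim \ell R_z,$$
where, with $\beta=(1+c)\sqrt N F_M+|1-c|\,d_M$,
$$R_W=\frac{\gamma W_M+\alpha\varphi_M\mu_M}{1-\rho},\qquad R_h=\varphi_MR_W+\mu_M,\qquad R_z=\frac{R_h+\beta}{1-q}. \tag{9}$$

*Proof.* Conditions (7) give $\chi\le1$ and $\eta\ge2$, so they imply (8).

Substituting (3) into (6) gives
$$\tilde W_i^+=A_i\tilde W_i+\gamma W_i-\alpha\varphi_i\mu_i^\top,\qquad A_i=(1-\gamma)I-\alpha\varphi_i\varphi_i^\top. \tag{10}$$
The matrix $A_i$ is symmetric with eigenvalues in $[1-\gamma-\chi,\,1-\gamma]$, so $\bar\sigma(A_i)\le\rho$ at every step. Taking Frobenius norms in the block-diagonal form of (10),
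$$\|\tilde W^+\|_F\le\rho\|\tilde W\|_F+\gamma W_M+\alpha\varphi_M\mu_M .$$
Lemma 1 gives $\|\tilde W\|_F\lesssim R_W$, and then (3) gives $\|h\|\lesssim R_h$.

Substituting (5) into (1) gives $x^+=c(x+Ke)+h$. Since $x+Ke=r+Pz$,
$$z^+=cPz+h+(cr-r^+). \tag{11}$$
By Assumption 2, the vector $cr-r^+=\underline1\otimes(cx_l-x_l^+)+(c-1)d$ has norm at most $\beta$ for $t\ge1$. Lemma 1 with $\lambda=q$ gives $\|z\|\lesssim R_z$. Finally, $\|e\|\le\ell\|z\|$. ∎

The residual is the third stage of the cascade.

**Theorem 2.** In the setting of Theorem 1, use the observer (4) with $g<1$. This includes the condition $g<1/\sqrt\eta$ of [1, Theorem 2]. Let $\|e\|\lesssim E$, which always holds for $E=\ell R_z$. Then the residual is UUB, with
$$\|\tilde x\|\lesssim R_{\tilde x}:=\frac{R_h+E}{1-g}. \tag{12}$$

*Proof.* Subtracting (4) from (1) gives $\tilde x^+=G\tilde x+h+e$. Apply Lemma 1 with $\lambda=g$. ∎

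**Remark 1.** The proofs use neither symmetry nor connectivity of the graph, nor the first condition in (7). Theorem 2 also does not require the formation to have been reached. If $\|e\|\le E$ is known from some time on, as assumed in [1], take that time as the origin and use this $E$ in (12).

## IV. Attack Detectability Condition

Let $\Pi(t)=R_{\tilde x}+C\kappa^t$ be the bound supplied by Theorem 2, and let agent $i$ raise an alarm when $\|\tilde x_i(t)\|>\Pi(t)$. In [1, (47)], attacks on the actuator, sensor and neighbouring channels are modelled by one extra term $s_i$:
$$\tilde x_i^+=G_i\tilde x_i+h_i+e_i+s_i. \tag{13}$$
The criterion of [1, Theorem 3], which follows [3], carries over to the new threshold.

**Theorem 3.** Under the hypotheses of Theorem 2, no alarm occurs without an attack. Under (13) with $\tilde x_i(0)=0$, agent $i$ raises an alarm at time $t$ if, along the attacked trajectory,
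$$\Big\|\sum_{j=0}^{t-1}G_i^{t-1-j}s_i(j)\Big\|>\Pi(t)+\Big\|\sum_{j=0}^{t-1}G_i^{t-1-j}\big(h_i(j)+e_i(j)\big)\Big\|.$$

*Proof.* Without an attack, $\|\tilde x_i\|\le\|\tilde x\|\le\Pi$. Under (13), the two sums add up to $\tilde x_i(t)$, and the triangle inequality applies. ∎

## V. Comparison and Examples

We first recall the constants of [1], whose definition requires $\chi<1$. We give $\eta$ its largest value, $1+1/(1-\chi)$, which can only enlarge the bounds refuted below. Put $\nu_M=F_M+d_M$ and
$$\omega=\frac{(1+\gamma)\mu_M}{1-\chi},\qquad H=\frac{\gamma W_M^2}{\alpha(2-\gamma)},\qquad \Lambda_1=\frac q\ell\Big(\omega+\frac{2-\alpha}{1-\chi}\nu_M\Big),$$
$$J=2\gamma W_M\mu_M+\Big(\frac{(1+\gamma)^2}{1-\chi}-2\gamma\Big)\mu_M^2,\qquad Y=2\omega\nu_M+\frac{2-\alpha}{1-\chi}\nu_M^2,$$
$$\xi=\gamma^2W_M^2+\alpha(J+Y)+\frac{\ell^2\Lambda_1^2}{1-\eta q^2}.$$
The printed bounds $e_M$, $W_*$ and $\pi$ for $e$, $\tilde W$ and $\tilde x$ [1, (65), (66), (46)] are the larger roots of
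$$(1-\eta q^2)e_M^2=2\Lambda_1e_M+H+J+Y, \tag{14}$$
$$\gamma(2-\gamma)W_*^2=2\gamma(1-\gamma)W_MW_*+\xi, \tag{15}$$
$$(1-\eta g^2)\pi^2=2g(\omega+\eta e_M)\pi+H+J+2\omega e_M+\eta e_M^2. \tag{16}$$

The weight bound is correct when the leakage is moderate.

**Proposition 1.** In the setting of Theorem 1, suppose that $\chi<1$, $\eta q^2<1$, $\gamma\le1/2$ and $\alpha\le2$. Then $\|\tilde W\|_F\lesssim W_*$.

The proof is in the Appendix. The condition $\alpha\le 2$ is automatic when $\varphi_M$ is the global supremum, since then $\varphi_M\ge1$. In the range of the proposition, $\min\{R_W,W_*\}$ may replace $R_W$ in all our bounds.

Both examples have one scalar follower and one Gaussian, with $f=W\varphi$ and $\varphi_M=1$. Take $x_l=d=0$, $\nu_M=0$, $L=0$, $B=\ell$, $K=1/(2\ell)$, $c=2q$ and $G=0$. The first condition in (7) holds, and the closed loop is
$$\begin{gathered}x^+=qx+h,\qquad \hat W^+=(1-\gamma)\hat W+\alpha\varphi h,\\ h=(W-\hat W)\varphi+w,\qquad e=-\ell x,\qquad \tilde x^+=h+e.\end{gathered} \tag{17}$$

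**Example 1: The formation and weight bounds fail at every time.**

Let $W=W_M=0$, $\ell=1$, $q=0.01$, $\alpha=\gamma=0.99$, and $\varphi(x)=\varphi_0^{\,x^2}$ with $\varphi_0=0.995$. Then $\chi=0.99$ and $\eta q^2=0.0101$, so (7) holds. Set
$$x(t)=(-1)^t,\qquad \hat W=\alpha\varphi_0x,\qquad w=-(1.01-\alpha\varphi_0^2)x .$$
This gives $h=-1.01x$, so the updates in (17) are $x^+=-x$ and $\hat W^+=-\hat W$. The sequences therefore form an exact solution.

Since $|w|<0.03$, take $\mu_M=0.03$. Then $H=Y=0$, $\Lambda_1=0.0597$, $J=0.354627$ and $\xi<0.355$. Equations (14) and (15) give, for every $t$,
$$e_M<0.67<1=|e(t)|,\qquad W_*<0.6<0.98<|\tilde W(t)| .$$
The Lyapunov function $e^2+\tilde W^2/\alpha$ of [1] is constant on this solution. Thus $e_M$ and $W_*$ fail both as ultimate bounds and as radii beyond which that function strictly decreases. By continuity, they still fail if $W_M$ and $\nu_M$ are small and positive.

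**Example 2: The printed threshold gives infinitely many false alarms.**

Here leakage erases the weight before it is needed again, an effect akin to the bursting studied in [10]. Let $W=W_M=1$, $\alpha=1/2$, $\gamma=1/10$, and $q=\ell=\delta$ with $0<\delta<1/2$. Then $\eta=3$, and (7) holds. Take $\varphi(x)=\exp(-(x-\delta)^2/p)$ and put $\tau=\max\{\varphi(0),\varphi(1)\}$.

Let $x$ repeat the pattern $\delta,1,0,\dots,0$ with period $T\ge3$, and define $h=x^+-\delta x$. Generate $\hat W$ by (17) from $\hat W(0)=0$, and define $w=h-(1-\hat W)\varphi$. This is a solution of (17) by construction. It remains to bound $w$.

Since $|h|\le1$, the recursion $\hat W^+=0.9\hat W+0.5\varphi h$ gives $|\hat W|\le5$. There are two cases.

- If $t$ is not a multiple of $T$, then $|h|\le\delta$ and $\varphi\le\tau$. Hence $|w|\le\delta+6\tau$.
- If $t$ is a multiple of $T$, then $h=1-\delta^2$ and $\varphi=1$, so $w=\hat W-\delta^2$. Either $t=0$ or the preceding $T-1$ steps had $\varphi\le\tau$. Hence $|\hat W|\le5(0.9^{T-1}+\tau)$.

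Choosing $p$ small and $T$ large makes $|w|\le2\delta=:\mu_M$ at all times.

As $\delta\to0$, the quantities $\omega$, $J$ and $\Lambda_1$ tend to $0$, while $Y=0$ and $H=2/19$. Therefore $e_M^2\to2/19$ and $\pi^2\to8/19$. For small $\delta$ we have $|e|\le\delta<e_M$ at all times, so the hypotheses of [1, Theorem 2] hold. Nevertheless,
$$\tilde x(kT+1)=1-2\delta^2>\pi\qquad\text{for every }k\ge0 .$$

Our bounds for this system, with $E=\ell R_z$, are
$$R_W=1+10\delta,\qquad R_z=R_{\tilde x}=\frac{1+12\delta}{1-\delta}.$$
In every period, $|\tilde W|$ reaches at least $1-\delta^2-2\delta$, $|z|=|e|/\ell$ reaches $1$, and $|\tilde x|$ reaches $1-2\delta^2$. Thus none of our bounds on $\tilde W$, $z$, $e$ and $\tilde x$ can be multiplied by a universal factor smaller than $1$.

## VI. Conclusion

Under Assumptions 1–4 and the gain conditions of [1], the weight error, tracking error and residual form a cascade of contractions with bounded inputs. Three applications of a geometric-series estimate prove that they are UUB. The resulting bounds replace the printed ones, which fail in general, and give a threshold that is never exceeded in attack-free operation.

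## VII. Appendix

*Proof of Proposition 1.* We estimate the first and last terms of (10) together, in the manner of the error-energy bounds of [11]. Let $S_i=\alpha\varphi_i\varphi_i^\top$, so that $0\preceq S_i\preceq\chi I$. Since $\gamma\le1/2$,
$$A_i^2+(1-\chi)S_i=(1-\gamma)^2I-(1-2\gamma)S_i-S_i(\chi I-S_i)\preceq(1-\gamma)^2I .$$
Hence the first factor in
$$A_i\tilde W_i-\alpha\varphi_i\mu_i^\top=\begin{bmatrix}A_i&-\sqrt{\alpha(1-\chi)}\,\varphi_i\end{bmatrix}\begin{bmatrix}\tilde W_i\\ \sqrt{\alpha/(1-\chi)}\,\mu_i^\top\end{bmatrix}$$
has largest singular value at most $1-\gamma$. Put $v=\|\tilde W\|_F$ and $\zeta=\alpha\mu_M^2/(1-\chi)$. Summing squares over $i$ and using (10),
$$v^+\le\Phi(v):=\gamma W_M+(1-\gamma)\sqrt{v^2+\zeta}.$$

Next we show that $\Phi(W_*)\le W_*$. We have $Y\ge0$ because $\alpha\le2$, and $J\ge\mu_M^2/(1-\chi)$. Therefore $\xi-\gamma^2W_M^2\ge\zeta$. With $D=W_*-W_M$, equation (15) becomes
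$$W_*^2-(W_*-\gamma D)^2=\xi-\gamma^2W_M^2\ge\zeta .$$
It follows that $D\ge0$ and $\zeta\le2\gamma DW_*$. Thus $\sqrt{W_*^2+\zeta}\le W_*+\gamma D$, and
$$\Phi(W_*)\le\gamma(W_*-D)+(1-\gamma)(W_*+\gamma D)=W_*-\gamma^2D\le W_* .$$

On $[0,\infty)$ the function $\Phi$ is increasing and has Lipschitz constant $1-\gamma$. Consequently,
$$\max\{v^+-W_*,0\}\le(1-\gamma)\max\{v-W_*,0\},$$
which gives $v\lesssim W_*$. ∎
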